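\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbf R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}

\title{Exponentially Correlated Perturbations and Uniqueness of\\ Stationary Solutions in Extremum Seeking Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extremum seeking control (ESC) can settle far from the optimum of a dynamic plant even when the steady-state map has a single extremum. We determine which perturbation signals exclude this. The perturbation and the demodulation signal may be any bounded, stationary, ergodic and correlated pair, periodic or random. Stationary solutions are understood as equilibria of the reduced (small-gain) model of the loop. Consider the stable plants whose only zero in the closed right half plane is a real zero that moves monotonically with the input and crosses the origin at the optimum. We prove that the loop has at most one stationary solution on every such plant, at small amplitude, if and only if the cross-correlation of the two signals is a single decaying exponential. The decay rate is arbitrary, so the perturbation need not be slow. The price is an offset: as the amplitude vanishes, the solution tends to the point where the zero equals the decay rate. Every other correlation gives arbitrarily many stationary solutions on some such plant with a quadratic steady-state map. For flow reactors we remove the restriction on the amplitude. For plug flow with any kinetics, and for equal tanks in series with any first-order kinetics, a unimodal steady-state map implies that a random telegraph perturbation of the log-flow gives at most one stationary solution, for every amplitude and switching rate. For small integral gain, the complete loop approaches this solution in mean square, to any prescribed accuracy, from every initial input in a compact operating range. A reactor known to have five stationary solutions under sinusoidal perturbation is shown to have exactly one.

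\medskip\noindent
\emph{Key words:} extremum seeking control; solution multiplicity; transmission zeros; telegraph signal; total positivity
\end{abstract}

\section{Introduction}

An extremum seeking controller perturbs the input of an unknown plant, correlates the output with the perturbation, and integrates the result. For plants with general dynamics, its theory rests on a perturbation so slow that the plant looks static. This applies to the local result of Krsti\'c and Wang \cite{KW}, the semi-global result of Tan, Ne\v si\'c and Mareels \cite{TNM}, and the exactly convergent schemes in \cite{HJ,YDK}. Large unknown delays have recently been handled in the same way, with frequencies chosen from a bound on the delay \cite{JFY}. Fast perturbations have been justified for block-structured plants, given information such as the relative degree or an approximate frequency response \cite{MM,PR}. Trollberg and Jacobsen \cite{TJ} showed what may happen otherwise. With a sinusoidal perturbation, stationarity is a condition on the phase lag of the linearized plant. It is met near the optimum because a real zero crosses the origin there, but it may be met elsewhere too, and their tubular reactor has five stationary solutions. Their work raises the question whether multiplicity is inherent in extremum seeking without a slow perturbation, or is caused by the choice of signal.

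We answer this question for the plants in which the crossing zero of \cite{TJ} moves monotonically and is the only zero in the closed right half plane. The starting point is that this zero moves along the real axis, whereas a sinusoid samples the transfer function on the imaginary axis. A perturbation with correlation $e^{-\lambda\tau}$ samples it at the real point $\lambda$, where there is no phase lag. Random perturbations are well established in ESC \cite{MK,LK}. The Markov identity behind our observation is familiar in physics \cite{SL}, and exponentially discounted gradient estimates are used in reinforcement learning \cite{BB}. What is new here, to our knowledge, is that exponential correlation gives uniqueness, that no other correlation does, and that for reactors uniqueness holds at all amplitudes and speeds.

Section 2 derives the stationarity condition for general signals. Section 3 proves the characterization of the signals that give uniqueness at small amplitude (Theorem~\ref{th:main}). Section 4 treats reactors at finite amplitude (Theorem~\ref{th:reactor}). There we express the drift of the loop exactly as an integral of the steady-state gradient against a kernel that is totally positive of order two. Section 5 passes from the reduced model to the complete loop with a small integral gain (Theorem~\ref{th:loop}), and Section 6 returns to the reactor of \cite{TJ}.

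\section{Conditions for stationarity}

\subsection{The ESC loop with a general perturbation}

Until Section 4, the plant is
\begin{equation}\label{eq:plant}
\dot x=f(x,u),\qquad y=h(x),\qquad x\in\R^n,\quad u,y\in\R,
\end{equation}
with $f,h$ smooth and a smooth curve of equilibria $x=l(u)$. We fix a compact operating interval $U$ and assume that $A(u)=\partial_xf(l(u),u)$ is Hurwitz for $u\in U$. The objective is to maximize $J=h\circ l$. The linearization at $(l(u),u)$ has transfer function $G_u(s)$ and impulse response $g_u$, and $G_u(0)=J'(u)$.

The controller is the classical one, with the sinusoids replaced by signals $d$ and $m$:
\begin{equation}\label{eq:loop}
u=\hat u+a\,d(t),\qquad \dot\eta=\omega_h(y-\eta),\qquad
\dot\xi=\omega_l\big((y-\eta)m(t)-\xi\big),\qquad \dot{\hat u}=k\xi .
\end{equation}
All parameters are positive. The integrator is halted at an end point of $U$ whenever $\xi$ points outwards. We write $F_H(s)=s/(s+\omega_h)$ for the high-pass filter.

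We call $(d,m)$ a \emph{probing pair} if it is a measurable, stationary and ergodic process on $\R$ with $|d|,|m|\le1$ and $\E d=0$. Periodic and quasi-periodic signals are included by taking their phases at random. The correlation of the pair is
\[
R(\tau)=\E[m(0)d(-\tau)],\qquad \tau\ge0 .
\]
It is continuous and bounded, and $T^{-1}\int_0^TR\to0$ as $T\to\infty$ by the ergodic theorem.

The \emph{telegraph signal} of rate $\lambda>0$ is the stationary process with values $\pm1$ that changes sign at the jumps of a Poisson process of intensity $\mu=\lambda/2$. It satisfies
\begin{equation}\label{eq:markov}
\E[d(0)\mid d(t),\,t\le-\tau]=e^{-\lambda\tau}d(-\tau).
\end{equation}
With this signal we always take $m=d$, so that $R(\tau)=e^{-\lambda\tau}$.

\subsection{Stationary solutions and the reduced model}\label{sec:reduced}

Freeze $\hat u$ at a value $u$, and let $y_u(t)$ be the stationary response to the input $u+ad(t)$, constructed below. The mean of $\xi$ is then
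\begin{equation}\label{eq:L}
L(u)=\E\big[m(0)\,(F_Hy_u)(0)\big].
\end{equation}
As in \cite[Section 5]{TJ}, the reduced model of the loop is $\dot{\hat u}=kL(\hat u)$. Throughout the paper, a \emph{stationary solution} is a zero of $L$. We call $\bar u\in U$ \emph{globally attracting} if $(u-\bar u)L(u)<0$ for all $u\in U\setminus\{\bar u\}$.

The reduced model is tied to the complete loop by two estimates. There are constants $C,\sigma,\kappa_0>0$, independent of the realization of $d$, such that
\begin{equation}\label{eq:F1}
|y_u(t)|\le C,\qquad |y_u(t)-y_{u'}(t)|\le C|u-u'|\qquad(u,u'\in U),
\end{equation}
and such that, whenever $\hat u:[0,\infty)\to U$ has Lipschitz constant $\kappa\le\kappa_0$, the actual output satisfies
\begin{equation}\label{eq:F2}
|y(t)-y_{\hat u(t)}(t)|\le C(e^{-\sigma t}+\kappa).
\end{equation}
We now construct $y_u$, prove these estimates and compute $L$, all for small $a$.

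For $w\in L^\infty(\R)$, the bounded solutions $x=l(u)+X$ of \eqref{eq:plant} on $\R$ with input $u+w$ are the solutions of
\[
X(t)=\int_0^\infty e^{A(u)\tau}\big[f(l(u)+X,u+w)-A(u)X\big](t-\tau)\,d\tau .
\]
The right hand side is a smooth function of $(X,u,w)$ in the supremum norm. It vanishes at $(0,u,0)$, and so does its derivative in $X$. By the implicit function theorem and compactness of $U$, there is a unique small solution $X(u,w)$ for all $u\in U$ and all small $\|w\|_\infty$. It is smooth in $(u,w)$. Being the limit of Picard iterates, it depends causally on $w$ and commutes with time shifts. Put $x_u=l(u)+X(u,ad)$ and $y_u=h(x_u)$. Then \eqref{eq:F1} holds, and Taylor's formula in $w$ gives
\begin{equation}\label{eq:taylor}
y_u=J(u)+a\,g_u*d+O(a^2),
\end{equation}
where the remainder and its derivative in $u$ are uniformly $O(a^2)$.

For varying $\hat u$, the error $e=x-x_{\hat u(t)}(t)$ obeys
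\[
\dot e=A(\hat u)e+O\big((a+|e|)|e|\big)+O(\kappa).
\]
Let $P(u)$ solve $A^TP+PA=-I$. The derivative of $e^TP(\hat u)e$ is at most $-\frac12|e|^2+C\kappa|e|$ when $a$, $\kappa$ and $|e|$ are small. This proves \eqref{eq:F2} for all $x(0)$ within a fixed small distance of $l(\hat u(0))$. We call these initial states \emph{admissible}.

Finally, insert \eqref{eq:taylor} into \eqref{eq:L}. The filter removes $J(u)$, and we have shown the following.

\begin{lemma}\label{lem:small}
For small $a$, the plant \eqref{eq:plant} satisfies \eqref{eq:F1} and \eqref{eq:F2}, and $\|L/a-\Lambda\|_{C^1(U)}=O(a)$, where
\begin{equation}\label{eq:Lambda}
\Lambda(u)=\int_0^\infty R_H(\tau)g_u(\tau)\,d\tau,\qquad
R_H(\tau)=R(\tau)-\omega_h\int_0^\infty e^{-\omega_hr}R(\tau+r)\,dr .
\end{equation}
\end{lemma}

\subsection{Interpretation as a condition on the zeros}

For a sinusoid, \eqref{eq:Lambda} gives $\Lambda(u)=\frac12\operatorname{Re}\{F_H(i\omega)G_u(i\omega)\}$, and $\Lambda=0$ is the phase condition of \cite{TJ}. For $R(\tau)=ce^{-\lambda\tau}$ it gives
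\begin{equation}\label{eq:real}
\Lambda(u)=c\,F_H(\lambda)\,G_u(\lambda).
\end{equation}
Stationarity at vanishing amplitude then means that the plant has a transmission zero at the real point $\lambda$. Thus the bifurcation diagram of the loop in the $(u,\lambda)$ plane is the locus of the positive real zeros of the plant.

For the telegraph signal, part of this holds at every amplitude. Since $y_u(-\tau)$ depends only on $d(t)$ for $t\le-\tau$, equation \eqref{eq:markov} gives $\E[d(0)y_u(-\tau)]=e^{-\lambda\tau}\E[d(0)y_u(0)]$. Hence
\begin{equation}\label{eq:exact}
L(u)=F_H(\lambda)\,\E[d(0)y_u(0)].
\end{equation}
In the same way, a stable linear sensor $H(s)$ multiplies $L$ by the constant $H(\lambda)$. A measurement delay of any length therefore changes neither the zeros nor the sign of $L$.

\section{Connecting uniqueness and the crossing zero}

At a maximum $u^*$ of $J$ we have $G_{u^*}(0)=0$. Unless $G_{u^*}\equiv0$, the plant has a zero at the origin there, and generically this zero crosses the imaginary axis as $u$ passes $u^*$ \cite{TJ}. We consider the plants that have no other zero in the closed right half plane.

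Call the plant \emph{simple} if $J$ has a nondegenerate maximum at an interior point $u^*$ of $U$ and
\begin{equation}\label{eq:simple}
G_u(s)=(s-z(u))\,G^0_u(s),
\end{equation}
where $z$ is real and smooth, $z(u^*)=0$, $z'\ne0$ on $U$, and $G_u^0(s)$ is smooth in $(u,s)$ and nonzero for $u\in U$, $\operatorname{Re}s\ge0$. No bound is placed on the order, the relative degree or the time constants.

\begin{theorem}\label{th:main}
Fix $\omega_h>0$ and a probing pair with $R\not\equiv0$.
\begin{enumerate}
\item[(a)] Suppose that $R(\tau)=ce^{-\lambda\tau}$ for some $\lambda>0$, and choose the sign of $m$ so that $c>0$. Then for every simple plant and all sufficiently small $a$, there is at most one stationary solution in $U$, and there is a globally attracting point $\bar u\in U$. If $z(u_\lambda)=\lambda$ at an interior point $u_\lambda$ of $U$, then $\bar u$ is a stationary solution and $\bar u=u_\lambda+O(a)$.
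\item[(b)] Suppose that $R$ is not of the form $ce^{-\lambda\tau}$ with $c\in\R$, $\lambda>0$. Then for every $N$ there are an interval $U$, a simple plant with $J(u)=-u^2/2$, and points $u_1<u_1'<\dots<u_N<u_N'$ in $U$ such that $L(u_j)>0>L(u_j')$ for all $j$ and all sufficiently small $a$. Thus each $[u_j,u_j']$ traps the reduced model and contains a stationary solution. The plant has a stable linear state equation, of an order independent of $N$.
\end{enumerate}
\end{theorem}

\subsection{Sufficiency of exponential correlation}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
The real function $G_u^0(s)$ has constant sign on $U\times[0,\infty)$. Since $J''(u^*)=-z'(u^*)G^0_{u^*}(0)<0$, this is the sign of $z'$. By Lemma~\ref{lem:small} and \eqref{eq:real},
\[
\frac{L(u)}{a\,c\,F_H(\lambda)\,|G_u^0(\lambda)|}=\operatorname{sign}(z')\,(\lambda-z(u))+O(a)\quad\text{in }C^1(U).
\]
The derivative of the leading term is $-|z'|<0$. For small $a$, the function $L$ is therefore the product of a positive function and a strictly decreasing one. It has at most one zero, and such a zero is globally attracting. If it has none, an end point of $U$ is globally attracting. The last assertion follows from the same expansion.
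\end{proof}

\subsection{Necessity of exponential correlation}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
The variable $\zeta=1/(s+1)$ maps the closed right half plane, together with $\infty$, onto the closed disc $D$ with diameter $[0,1]$. Let $\cQ$ be the set of real polynomials $p$ with $p(1)=1$ and no zero in $D$. Define a linear functional on real polynomials by
\[
\ell(\zeta^j)=\int_0^\infty R_H(\tau)\,\frac{\tau^je^{-\tau}}{j!}\,d\tau .
\]
If $G_u(s)=\zeta\,p(\zeta)$ for a polynomial $p$, then $\Lambda(u)=\ell(p)$. Put
\[
e_u(\zeta)=1-(1+u)\zeta=(s-u)\zeta .
\]

\emph{Step 1: a linear functional that is nonnegative on $\cQ$ is given by a positive measure on $[0,1]$.}
For $\varepsilon>0$ and integers $i,j\ge0$, the polynomial $(\zeta+\varepsilon)^i(1+\varepsilon-\zeta)^j$ is a positive multiple of an element of $\cQ$. Letting $\varepsilon\to0$, we see that the functional is nonnegative on every $\zeta^i(1-\zeta)^j$. By Hausdorff's moment theorem \cite[Chapter III]{W}, this is equivalent to its being integration against a finite positive measure on $[0,1]$.

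\emph{Step 2: there are $u_0\in\R$ and $p_\pm\in\cQ$ with}
\begin{equation}\label{eq:signs}
\ell(e_{u_0}p_+)>0>\ell(e_{u_0}p_-).
\end{equation}
Suppose not. By Step 1, for every $u\in\R$ the functional $p\mapsto\ell(e_up)$ is given by a measure of one sign on $[0,1]$. Since $e_{-1}=1$, the functional $\ell$ is itself given by such a measure $\nu$. A finite signed measure on $[0,1]$ is determined by its moments, so $e_u\nu$ has one sign for every $u$. Now $e_u$ changes sign at $1/(1+u)$, which can be any point of $(0,1)$. Hence the support of $\nu$ has at most one point, and $\ell(\zeta^j)=c_0\zeta_0^j$ for some $c_0\in\R$ and $\zeta_0\in[0,1]$.

The Laplace transform of the bounded function $R_H$ is then
\[
\hat R_H(s)=\sum_{j\ge0}(1-s)^j\ell(\zeta^j)=\frac{c_0}{1-\zeta_0+\zeta_0s}\qquad(|1-s|<1).
\]
The two outer expressions agree for all $\operatorname{Re}s>0$ by analytic continuation. Since $\hat R_H(s)\to0$ as $s\to+\infty$, either $c_0=0$ or $\zeta_0>0$. In both cases $R_H(\tau)=c_1e^{-\lambda\tau}$ with $c_1\in\R$ and $\lambda\ge0$.

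By \eqref{eq:Lambda}, the bounded function $R-R_H$ has derivative $-\omega_hR_H$. This excludes $\lambda=0$ unless $c_1=0$, so we may take $\lambda>0$. Integration gives
\[
R(\tau)=c_1(1+\omega_h/\lambda)e^{-\lambda\tau}+\text{const}.
\]
The constant vanishes because the time average of $R$ is zero. This contradicts the hypothesis of (b) and proves \eqref{eq:signs}.

\emph{Step 3: construction of the plant.}
The inequalities \eqref{eq:signs} remain true when $u_0$ is replaced by any point of a small open interval around it. Choose $u_1<u_1'<\dots<u_N'$ in that interval, and let $U$ contain these points and $0$ in its interior. Choose smooth functions $t_\pm:\R\to[0,1]$ with $(t_+,t_-)=(1,0)$ at each $u_j$ and $(t_+,t_-)=(0,1)$ at each $u_j'$. Since $D$ is convex and contains $1$,
\[
p_u(\zeta)=p_+\big(1+t_+(u)(\zeta-1)\big)\;p_-\big(1+t_-(u)(\zeta-1)\big)
\]
belongs to $\cQ$ for all $u$. It equals $p_+$ at $u_j$ and $p_-$ at $u_j'$. Write
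\[
\zeta\, e_u(\zeta)\,p_u(\zeta)=\sum_{i=1}^n\gamma_i(u)\zeta^i,\qquad n=2+\deg p_++\deg p_- .
\]
Setting $\zeta=1$ gives $\sum_i\gamma_i(u)=-u$. Take the plant
\[
\dot x_1=u-x_1,\qquad \dot x_i=x_{i-1}-x_i\quad(2\le i\le n),\qquad
y=-\frac{x_1^2}{2}+\sum_{i=1}^n\gamma_i(x_1)(x_i-x_1).
\]
Its equilibria are $x_i=u$, so $J(u)=-u^2/2$. Its linearization is
\[
G_u(s)=-u\zeta+\sum_i\gamma_i(u)(\zeta^i-\zeta)=\zeta\,e_u(\zeta)\,p_u(\zeta)=(s-u)\,\zeta^2p_u(\zeta).
\]
The plant is therefore simple, with $z(u)=u$. Moreover $\Lambda(u)=\ell(e_up_u)$ is positive at each $u_j$ and negative at each $u_j'$. Lemma~\ref{lem:small} completes the proof.
\end{proof}

Part (b) applies to every periodic or quasi-periodic pair with $R\not\equiv0$. Changing the waveform, adding frequencies or shifting the phase of the demodulator cannot give uniqueness on all simple plants.

\subsection{Deviation from the optimum}

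In part (a) the solution lies at $u_\lambda=u^*+\lambda/z'(u^*)+O(\lambda^2)$, up to $O(a)$, and $u_\lambda\neq u^*$. By part (b), every correlated probing pair that gives uniqueness on all simple plants has such an offset. The point $u_\lambda$ does have a variational meaning. For the plant started at $l(u)$, the first variation of $\int_0^\infty e^{-\lambda t}y\,dt$ about the constant input $u$ is
\[
G_u(\lambda)\int_0^\infty e^{-\lambda t}\,\delta u(t)\,dt .
\]
So, for any plant \eqref{eq:plant}, the zeros of \eqref{eq:real} are exactly the steady states that satisfy the first-order optimality condition when the output is discounted at rate $\lambda$; compare \cite{BB}.

The offset is absent when the extremum comes from a static nonlinearity, so that $G_u(s)=J'(u)H_u(s)$ with $H_u(0)=1$. Suppose that $u^*$ is a nondegenerate interior maximum and the only critical point of $J$, and that $H_u$ has no real zero in $[0,\lambda]$. Then \eqref{eq:real} is a positive multiple of $J'$, and Lemma~\ref{lem:small} gives a unique stationary solution $u^*+O(a)$ for small $a$.

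\section{Uniqueness at finite amplitude for flow reactors}

Theorem~\ref{th:main}(a) needs a small amplitude and a hypothesis on the zeros. For reactors controlled through the flow rate, we now obtain uniqueness from a hypothesis on the steady-state map alone.

\subsection{Reactor models}

Let the reactor have unit volume and constant feed composition, and let the input be the logarithm of the flow rate, $v(t)=e^{u(t)}$. Let $\varphi(\tau)$ be the measured concentration in a portion of feed that has reacted for a time $\tau$. Let $S(\theta)$ be the fraction of such a portion that is still in the reactor after a volume $\theta$ has passed through. The output is
\begin{equation}\label{eq:rtd}
y(t)=\varphi(0)+\int_0^\infty\varphi'(\tau)\,S\Big(\int_{t-\tau}^tv\Big)\,d\tau ,
\end{equation}
which is the variable-flow residence time model \cite{N} after an integration by parts. We treat two cases.

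\begin{itemize}
\item[(T)] \emph{Tanks in series with first-order kinetics.} The concentration vectors satisfy
\[
\dot x_j=nv(x_{j-1}-x_j)+Kx_j\quad(1\le j\le n),\qquad y=h^Tx_n,
\]
where $x_0$ is the feed and $e^{K\tau}$ is bounded for $\tau\ge0$. Transport and reaction commute, so variation of constants gives \eqref{eq:rtd} with
\[
\varphi(\tau)=h^Te^{K\tau}x_0,\qquad -S'(\theta)=\rho(\theta)=\frac{n^n\theta^{n-1}e^{-n\theta}}{(n-1)!},\qquad S(0)=1 .
\]
\item[(P)] \emph{Plug flow with arbitrary kinetics.} Here $\varphi$ is any $C^1$ function and $S$ is the indicator of $[0,1)$. Thus $y(t)=\varphi(\tau(t))$, where $\int_{t-\tau(t)}^tv=1$.
\end{itemize}

We define $y_u$ by \eqref{eq:rtd} with the input $u+ad$. Consider two input histories with values in a fixed compact interval, differing by $\delta(r)$ at time $t-r$. Their outputs at time $t$ differ by at most $C\int_0^\infty e^{-\sigma r}|\delta(r)|\,dr$. In (T) this holds because $\varphi'$ is bounded and $\rho$ decays exponentially. In (P) it holds because the residence times are bounded by some $\tau_0$ and differ by at most $C\int_0^{\tau_0}|\delta|$. Hence \eqref{eq:F1} and \eqref{eq:F2} hold for every $a$ and every compact $U$. Any flow history in a fixed compact subset of $(0,\infty)$ is an admissible initial condition. In (T), so is any state in a fixed bounded set, since it only adds an exponentially decaying term to \eqref{eq:rtd}.

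Write $\cJ(v)$ for the steady-state output at flow rate $v$. We assume that it is unimodal, in the sense that for some $v^*>0$
\begin{equation}\label{eq:uni}
\cJ'(v)>0\quad(0<v<v^*),\qquad \cJ'(v)<0\quad(v>v^*).
\end{equation}

\begin{theorem}\label{th:reactor}
Consider a reactor (T) or (P) that satisfies \eqref{eq:uni}, and let $d=m$ be the telegraph signal. For all $a,\lambda,\omega_h>0$, the function $L$ has at most one zero on $\R$. If $\bar u$ is a zero, then $L>0$ on $(-\infty,\bar u)$, $L<0$ on $(\bar u,\infty)$, and
\begin{equation}\label{eq:where}
e^{\bar u-a}<v^*<e^{\bar u+a}+\lambda/n ,
\end{equation}
where the term $\lambda/n$ is omitted for (P). The zero always exists for (P). It exists for (T) if $\lambda<nv^*$, and for every $\lambda$ if $\varphi\ge0$ and $\varphi(\tau)\to0$ as $\tau\to\infty$.
\end{theorem}

The last condition describes the concentration of an intermediate product.

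\subsection{Two auxiliary results}

Let $X_\tau=\int_{-\tau}^0d(t)\,dt$, and let $\langle\cdot\rangle$ denote the average over the points $\vartheta=(\vartheta_1,\vartheta_2,\vartheta_3)$ of the unit sphere in $\R^3$. Recall that the component of $\vartheta$ along any unit vector is uniform on $[-1,1]$ and independent of the angle around that vector. The first lemma is a form of the classical link between the telegraph signal and the telegrapher's equation \cite{Kac}.

\begin{lemma}\label{lem:sphere}
For the telegraph signal and every $\Phi\in C^1[-\tau,\tau]$,
\begin{equation}\label{eq:sphere}
\E[d(0)\Phi(X_\tau)]=\tau\big\langle e^{-\mu\tau(1-\vartheta_2)}\,\Phi'(\tau\vartheta_1)\big\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi(x)=e^{\theta x}$ with $\theta\in\R$. Put $Z=\exp(\theta\int_0^\tau d)$, $E_0(\tau)=\E Z$ and $E_1(\tau)=\E[d(\tau)Z]$. By stationarity, $E_1$ is the left hand side of \eqref{eq:sphere}. Since $d^2=1$ and $d$ changes sign at rate $\mu$,
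\[
E_0'=\theta E_1,\qquad E_1'=\theta E_0-2\mu E_1,\qquad E_0(0)=1,\quad E_1(0)=0 .
\]
Hence $E_1=\theta e^{-\mu\tau}\sinh(\beta\tau)/\beta$ with $\beta=\sqrt{\mu^2+\theta^2}$. The right hand side has the same value, because $\langle e^{\tau(\theta\vartheta_1+\mu\vartheta_2)}\rangle=\sinh(\beta\tau)/(\beta\tau)$. Differentiation in $\theta$ at $0$ gives \eqref{eq:sphere} for polynomials, and these are dense in $C^1[-\tau,\tau]$.
\end{proof}

The second lemma is a strict version of the single crossing property of totally positive kernels \cite{Kar}.

\begin{lemma}\label{lem:cross}
Let $\psi(p)>0$ for $p<p^*$ and $\psi(p)<0$ for $p>p^*$. Let $M(t,p)$ be positive and smooth on a band $p_-(t)<p<p_+(t)$ and zero elsewhere, where $p_-<p_+$ are strictly increasing functions. Suppose that $\partial_t\partial_p\log M\ge0$ on the band and that $\Psi(t)=\int\psi(p)M(t,p)\,dp$ converges absolutely. If $t_1<t_2$ and $\Psi(t_1)\le0$, then $\Psi(t_2)<0$.
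\end{lemma}

\begin{proof}
Since $\Psi(t_1)\le0$, we have $p^*<p_+(t_1)$. If $p^*\le p_-(t_2)$, the conclusion is immediate. Otherwise $p^*$ lies in $I=(p_-(t_2),p_+(t_1))$. The rectangle $[t_1,t_2]\times I$ is contained in the band, so $M(t_2,p)/M(t_1,p)$ is nondecreasing on $I$. Let $c>0$ be its value at $p^*$. Then $M(t_2,p)-cM(t_1,p)$ is nonpositive for all $p<p^*$, nonnegative for all $p>p^*$, and positive on $(p_+(t_1),p_+(t_2))$. Multiplying by $\psi$ and integrating gives $\Psi(t_2)<c\Psi(t_1)\le0$.
\end{proof}

With the integrator frozen at $u$, the flow rate is $e^{u+ad(t)}=v(1+\alpha d(t))$, where from now on
\[
v=e^u\cosh a,\qquad \alpha=\tanh a\in(0,1).
\]
By \eqref{eq:exact}, $L(u)$ has the sign of $\E[d(0)y_u(0)]$. For both reactors we shall prove that
\begin{equation}\label{eq:sc}
L(u_1)\le0\ \text{ and }\ u_1<u_2\quad\Longrightarrow\quad L(u_2)<0 .
\end{equation}
This gives the uniqueness and the sign pattern in Theorem~\ref{th:reactor}. Note that $L$ is continuous by \eqref{eq:F1}.

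\subsection{Tanks in series}

\begin{proof}[Proof of Theorem~\ref{th:reactor} for (T)]
\emph{Step 1: an exact formula for the drift.} Put
\[
b=\frac{\lambda}{2n},\qquad r=v(1+\alpha\vartheta_1),\qquad w=r+b(1-\vartheta_2).
\]
Apply Lemma~\ref{lem:sphere} to $\Phi(x)=S(v\tau+\alpha vx)$ in \eqref{eq:rtd}. Since $r\ge v(1-\alpha)>0$, all integrals converge absolutely, and
\[
\E[d(0)y_u(0)]=-\alpha v\Big\langle\int_0^\infty\varphi'(\tau)\,\tau\,e^{-\mu\tau(1-\vartheta_2)}\rho(r\tau)\,d\tau\Big\rangle .
\]
The form of $\rho$ gives $e^{-\mu\tau(1-\vartheta_2)}\rho(r\tau)=(r/w)^{n-1}\rho(w\tau)$. Also $\cJ'(w)=-\int_0^\infty\varphi'(\tau)\tau\rho(w\tau)\,d\tau$ by \eqref{eq:rtd}. Therefore
\begin{equation}\label{eq:tanks}
L(u)=F_H(\lambda)\,\alpha v\,\Big\langle\Big(\frac rw\Big)^{n-1}\cJ'(w)\Big\rangle .
\end{equation}
The kinetics enter only through the steady-state gradient. Since $e^{u-a}\le w\le e^{u+a}+\lambda/n$, every zero of $L$ satisfies \eqref{eq:where}. It also follows that $L<0$ for large $u$, and that $L>0$ for large negative $u$ if $\lambda<nv^*$.

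\emph{Step 2: the kernel.} Choose the unit of time so that $b=1$, and put $p=w-1$ and $\beta=\sqrt{1+\alpha^2v^2}$. Rotate the sphere by setting
\[
\frac{\alpha v\vartheta_1-\vartheta_2}{\beta}=x,\qquad
\frac{\vartheta_1+\alpha v\vartheta_2}{\beta}=\sqrt{1-x^2}\,\cos\chi .
\]
Then $x$ and $\chi$ are independent and uniform on $[-1,1]$ and $[0,\pi]$. We have $p=v+\beta x$ and
\[
r=\frac v{\beta^2}\big(B+\alpha\sqrt W\cos\chi\big),\qquad B=1+\alpha^2vp,\qquad W=1+\alpha^2v^2-(p-v)^2 .
\]
The set $W>0$ is the band $v-\beta<p<v+\beta$. Its edges are strictly increasing in $v>0$ because $\alpha<1$. Since $r>0$ for every $\chi$, we have $B>\alpha\sqrt W$ on the band. By \eqref{eq:tanks}, $L(u)$ is a positive multiple of $\int\psi(p)M(v,p)\,dp$, where
\[
\psi(p)=\frac{\cJ'(p+1)}{(p+1)^{n-1}},\qquad
M(v,p)=\frac1\pi\int_0^\pi\big(B+\alpha\sqrt W\cos\chi\big)^{n-1}d\chi
\]
on the band, and $M=0$ elsewhere. By \eqref{eq:uni}, $\psi$ has the sign pattern required in Lemma~\ref{lem:cross}.

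\emph{Step 3: total positivity.} The Legendre polynomial $P_N$ satisfies Laplace's formula
\[
P_N(t)=\frac1\pi\int_0^\pi\big(t+\sqrt{t^2-1}\cos\chi\big)^N d\chi\qquad(t\ge1),
\]
and its zeros lie in $(-1,1)$, symmetrically about the origin \cite{Sz}. Take $N=n-1$ and $t=B/\sqrt{B^2-\alpha^2W}$. If $t_j$ are the positive zeros of $P_N$, then
\[
M=(B^2-\alpha^2W)^{N/2}P_N(t)=\text{const}\cdot B^{\epsilon}\prod_j(B^2+\gamma_jW),\qquad
\gamma_j=\frac{\alpha^2t_j^2}{1-t_j^2}>0,
\]
where $\epsilon\in\{0,1\}$ is the parity of $N$. We check each factor. First, $\partial_v\partial_p\log B=\alpha^2/B^2>0$. Next, with subscripts denoting derivatives,
\[
W_v=2\alpha^2v+2(p-v),\quad W_p=-2(p-v),\quad W_{vp}=2,\quad vW_v+pW_p=2(W-1),
\]
\[
(B^2)_v=2\alpha^2pB,\qquad (B^2)_p=2\alpha^2vB,\qquad (B^2)_{vp}=2\alpha^2(2B-1).
\]
For $Q=B^2+\gamma W$, collecting powers of $\gamma$ gives
\[
QQ_{vp}-Q_vQ_p=2\alpha^2B^2+2\gamma\big(B^2-\alpha^2W+2\alpha^2B\big)
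+2\gamma^2\big(1+\alpha^2p^2+(1-\alpha^2)(p-v)^2\big).
\]
Every term is positive on the band. Hence $\partial_v\partial_p\log M\ge0$, and Lemma~\ref{lem:cross} proves \eqref{eq:sc}.

\emph{Step 4: existence for an intermediate product.} Let $\varphi\ge0$ tend to zero. It is an exponential polynomial, so $\varphi$ and $\varphi'$ decay exponentially, and $\varphi\not\equiv0$ by \eqref{eq:uni}. With $c=n^n/n!$ we have $0\le1-S(\theta)\le c\theta^n$, and $(1-S(\theta))/\theta^n\to c$ as $\theta\to0$. Put $Y(\tau)=\E[d(0)(\tau+\alpha X_\tau)^n]$. Dominated convergence and integration by parts give
\[
\lim_{v\to0}v^{-n}\,\E[d(0)y_u(0)]=-c\int_0^\infty\varphi'Y\,d\tau=c\int_0^\infty\varphi\,Y'\,d\tau ,
\]
where
\[
Y'(\tau)=n\,\E\big[d(0)\,(\tau+\alpha X_\tau)^{n-1}(1+\alpha d(-\tau))\big].
\]
Run two copies of the signal backwards in time from $d(0)=1$ and $d(0)=-1$, independently until they meet and together afterwards. The first copy is never below the second. The factor multiplying $d(0)$ is thus at least as large for the first copy, and strictly larger with positive probability. Hence $Y'(\tau)>0$ for $\tau>0$. It follows that $L>0$ for large negative $u$, so $L$ has a zero.
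\end{proof}

\subsection{Plug flow}

\begin{proof}[Proof of Theorem~\ref{th:reactor} for (P)]
Average \eqref{eq:sphere} first over the circles on which $\vartheta_1$ is constant. With $I_0$ the modified Bessel function, this gives
\[
\E[d(0)\Phi(X_\tau)]=\tfrac12e^{-\mu\tau}\int_{-\tau}^\tau I_0\big(\mu\sqrt{\tau^2-x^2}\big)\Phi'(x)\,dx .
\]
Put $\theta=1/v$. Let $\Phi$ tend, through smooth decreasing functions, to the indicator of $\{x<(\theta-\tau)/\alpha\}$, and insert the result into \eqref{eq:rtd}. We obtain
\begin{equation}\label{eq:plug}
L(u)=-\tfrac12F_H(\lambda)\int_{\theta/(1+\alpha)}^{\theta/(1-\alpha)}\varphi'(\tau)\,e^{-\mu\tau}\,I_0\big(\mu\sqrt{W_0}/\alpha\big)\,d\tau,
\qquad W_0=\alpha^2\tau^2-(\theta-\tau)^2 .
\end{equation}
Since $\cJ(v)=\varphi(1/v)$, the function $\psi(\tau)=\varphi'(\tau)e^{-\mu\tau}$ is positive for $0<\tau<1/v^*$ and negative for $\tau>1/v^*$. The limits of integration are $e^{-u-a}$ and $e^{-u+a}$. So $L>0$ when $e^{u+a}\le v^*$ and $L<0$ when $e^{u-a}\ge v^*$. This proves existence of a zero and \eqref{eq:where}.

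We have $I_0(x)=\prod_i(1+x^2/j_i^2)$, where $j_i$ are the positive zeros of the Bessel function of order zero \cite{Wat}. The kernel $I_0(\mu\sqrt{W_0}/\alpha)$ is therefore a product of factors $Q=1+\gamma W_0$, with positive and summable constants $\gamma$. For each factor,
\[
QQ_{\theta\tau}-Q_\theta Q_\tau=2\gamma+2\gamma^2\big(\alpha^2\theta^2+(1-\alpha^2)(\theta-\tau)^2\big)>0 .
\]
Thus Lemma~\ref{lem:cross} applies to the integral $\Psi(\theta)$ in \eqref{eq:plug}. In contrapositive form it says that $\Psi(\theta)\ge0$ implies $\Psi(\theta')>0$ for $\theta'<\theta$. Since $\theta$ decreases with $u$, this is \eqref{eq:sc}.
\end{proof}

\section{Stability of the complete loop}

We now show that a globally attracting point of the reduced model governs the loop \eqref{eq:loop}. In this averaging argument only the gain $k$ is taken small. The perturbation and both filters are fixed.

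\begin{theorem}\label{th:loop}
Let $(d,m)$ be a probing pair, let the plant satisfy \eqref{eq:F1} and \eqref{eq:F2}, and let $\bar u\in U$ be globally attracting. Fix a bound on $|\eta(0)|$ and $|\xi(0)|$. For every $\varepsilon>0$ there are $k_0,c>0$ such that, for all $0<k\le k_0$, all $\hat u(0)\in U$ and all admissible initial conditions of the plant,
\[
\E\,|\hat u(t)-\bar u|^2\le|U|^2e^{-ckt}+\varepsilon\qquad(t\ge0),
\]
where $|U|$ is the length of $U$.
\end{theorem}

\begin{proof}
Below, $C$ denotes constants independent of $k$, of the realization of $(d,m)$, and of the block length $T\ge1$ introduced later. As long as $|\dot{\hat u}|\le\kappa_0$, the estimates \eqref{eq:F1} and \eqref{eq:F2} bound $y$, and hence $\eta$ and $\xi$, by $C$. If $Ck<\kappa_0$, continuity of $\xi$ shows that these bounds hold for all time, and $|\dot{\hat u}|\le Ck$.

Put $q=(y-\eta)m$ and $q_u=m\,F_Hy_u$. The process $q_u$ is stationary and ergodic with mean $L(u)$, and it is bounded and uniformly Lipschitz in $u$. For $0\le r\le t$,
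\[
|y(t-r)-y_{\hat u(t)}(t-r)|\le C\big(e^{-\sigma(t-r)}+k+kr\big).
\]
Passing this through the high-pass filter gives $|q(t)-q_{\hat u(t)}(t)|\le C(e^{-\sigma't}+k)$ for some $\sigma'>0$. Define $\hat u_j=\hat u(jT)$ and
\[
\Delta_j=\sup_{u\in U}\Big|\frac1T\int_{jT}^{(j+1)T}q_u(t)\,dt-L(u)\Big| .
\]
By stationarity, $\E\Delta_j=\E\Delta_0$. This tends to zero as $T\to\infty$, by the ergodic theorem on a finite grid in $U$ and the Lipschitz bound. Since $\xi=q-\dot\xi/\omega_l$,
\[
\Big|\frac1T\int_{jT}^{(j+1)T}\xi\,dt-L(\hat u_j)\Big|\le\Delta_j+C(1/T+kT).
\]

Let $V=(\hat u-\bar u)^2$ and $V_j=V(jT)$. Halting the integrator only removes motion away from $\bar u$, so $\dot V\le2k(\hat u-\bar u)\xi$ almost everywhere. Hence
\[
V_{j+1}-V_j\le2kT(\hat u_j-\bar u)L(\hat u_j)+CkT(\Delta_j+1/T+kT).
\]
As $L$ is continuous and $\bar u$ is globally attracting, there is $c>0$ with
\[
2(u-\bar u)L(u)\le-c\big((u-\bar u)^2-\varepsilon/3\big)\qquad(u\in U).
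\]
Choose $T$, and then $k_0$, so that for $k\le k_0$ we have $C(\E\Delta_0+1/T+kT)\le c\varepsilon/3$ and $ckT\le1$, and so that $V$ varies by at most $\varepsilon/3$ on each block. Then
\[
\E V_{j+1}-2\varepsilon/3\le(1-ckT)(\E V_j-2\varepsilon/3),
\]
so $\E V_j\le|U|^2e^{-ckjT}+2\varepsilon/3$. Comparing $V(t)$ with its value at the end of the block containing $t$ completes the proof.
\end{proof}

The theorem applies to the simple plants of Theorem~\ref{th:main}(a), started near the steady state belonging to $\hat u(0)$. It applies to the reactors of Theorem~\ref{th:reactor} at every amplitude, on every compact interval $U$ that contains the zero of $L$.

\section{Example: Telegraph ESC applied to a tubular reactor}

The reactor in \cite{TJ} carries the reactions $A\to B\to C$ with rate constants $k_1=1$ and $k_2=0.02$. It is fed with pure $A$, and the output is the outlet concentration of $B$. Thus
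\[
\varphi(\tau)=\frac{k_1}{k_1-k_2}\big(e^{-k_2\tau}-e^{-k_1\tau}\big).
\]
The distributed model is of type (P), and its upwind discretization is of type (T) with $n=40$. For the latter and a sinusoid of frequency $0.4$, five stationary solutions are reported in \cite{TJ}, three of them stable. Using the log-flow as input does not by itself change this, since it only multiplies the transfer function by $v$.

The steady-state map of the discretized reactor is
\[
\cJ(v)=\frac{k_1}{k_1-k_2}\Big[\Big(1+\frac{k_2}{nv}\Big)^{-n}-\Big(1+\frac{k_1}{nv}\Big)^{-n}\Big].
\]
Its derivative has the sign of $\big((nv+k_1)/(nv+k_2)\big)^{n+1}-k_1/k_2$. So \eqref{eq:uni} holds, with $v^*\approx0.2442$. It also holds for the distributed model, as $\varphi$ has a single maximum. Since $\varphi\ge0$ and $\varphi\to0$, Theorem~\ref{th:reactor} shows that both models have exactly one stationary solution under telegraph perturbation, for every $a$, $\lambda$ and $\omega_h$. For $n=40$, $\lambda=0.4$ and $a=0.1$, the bound \eqref{eq:where} gives $0.211<e^{\bar u}<0.270$. On this interval $\cJ$ is within $0.4\%$ of its maximum.

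At vanishing amplitude, the offset is small for every $\lambda$. As $a\to0$, the variable $w$ in \eqref{eq:tanks} becomes uniform on $[v,v+\lambda/n]$, and the limit of $L/a$ has the sign of
\[
\Gamma(v)-\Gamma(v+\lambda/n),\qquad \Gamma(v)=k_2(nv+k_2)^{-n}-k_1(nv+k_1)^{-n}.
\]
The function $\Gamma$ decreases on $(0,v^*)$ and increases on $(v^*,\infty)$. It vanishes at $v_\infty\approx0.2380$ and is negative beyond that point. The limiting stationary flow rate therefore lies between $v_\infty$ and $v^*$. It is within $3\%$ of the optimal flow rate, however fast the perturbation is.

\section{Conclusions and discussion}

For plants whose only right half plane zero is a monotonically moving crossing zero, solution multiplicity at small amplitude is caused by the choice of perturbation. An exponential correlation of any decay rate removes it, and every other nonzero correlation admits arbitrarily many stationary solutions on some such plant. For plug flow reactors, and for equal tanks in series with first-order kinetics, the telegraph signal turns unimodality of the steady-state map into uniqueness of the stationary solution at all amplitudes and speeds. The structure of the classical loop is unchanged, and no information on the phase lag is used.

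The results have three limitations. First, the stationary solution is in general displaced from the optimum, and Theorem~\ref{th:main} shows that within the loop \eqref{eq:loop} this cannot be avoided if uniqueness is to hold on all simple plants. Second, the admissible integral gain depends on the plant, and we make no claim of fast convergence. A delay $\theta$, for instance, leaves the stationary solutions in place but reduces the drift by the factor $e^{-\lambda\theta}$. Third, plants with further positive real zeros, or with a zero that reverses its direction, may still have several stationary solutions. At vanishing amplitude, \eqref{eq:real} identifies them as the operating points with a zero at $\lambda$.

\end{document}
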